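\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ren}{\mathcal{R}_{1/2}}

\title{Incompressibility of the Posterior for\\ High-Dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

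\begin{document}
\maketitle

\begin{abstract}
For logistic regression with $n$ observations and $d$ covariates, Markov chain Monte Carlo (MCMC) is known to sample the posterior at the cost of optimization once $n\gtrsim d$, whereas the guarantees for Laplace approximation and Gaussian variational inference (VI) require $n\gg d^2$. We ask whether a richer approximation, such as a mixture, a normalizing flow or a coreset, can replace MCMC between these scalings. For Gaussian design and $n=d^\beta$ with $1<\beta<2$, we show that the smallest error of an approximation described by $b$ bits, $d^2\ln d\lesssim b\lesssim nd\ln d$, is of order $(d^3/n^2)\,4^{-b/(nd)}$. This holds in Kullback--Leibler divergence, R\'enyi divergence of order $1/2$ and squared scaled Wasserstein distance. The lower bound applies to every family of distributions and to typical data, and it is attained by rounding the design matrix. For $\beta<3/2$, reaching any fixed total variation error below one takes $(3/2-\beta+o(1))\,nd\log_2d$ bits, so the data are essentially the shortest description of the posterior. For Gaussian and flat priors, no family with $o(nd)$ bits improves on the Kullback--Leibler error of Gaussian VI, even in the leading constant.
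\end{abstract}

\section{Introduction}

There are two ways to compute with a posterior distribution $\pi$ on $\R^d$ built from $n$ observations. One can keep the observations and run a Markov chain Monte Carlo (MCMC) algorithm that targets $\pi$. Alternatively, one can replace $\pi$ by a distribution with a short description, as in Laplace approximation (LA) and variational inference (VI). This paper determines how much accuracy must be given up on the second route, whatever the approximating family, for logistic regression with large $n$ and $d$.

For Gaussian approximations, the standard total variation guarantees hold under
\begin{equation}\label{eq:bvm}
n\gg d^2,
\end{equation}
see \cite{KR} for Gaussian VI and \cite{Kat} for LA, for which \eqref{eq:bvm} is also necessary in general. For MCMC, Chak and Zanella \cite{CZ} recently proved that, under Gaussian design,
\begin{equation}\label{eq:mcmc}
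n\geq Cd\ln d
\end{equation}
suffices for the Gibbs sampler to return an accurate draw in $\tilde O(nd)$ operations, which is the cost of first-order optimization. They conclude that between \eqref{eq:mcmc} and \eqref{eq:bvm}, MCMC is as cheap as the Gaussian methods and does not risk their loss of accuracy.

That comparison leaves out every non-Gaussian method, including skew corrections \cite{DPS,Kat}, mixtures, normalizing flows \cite{RM}, approximate sufficient statistics \cite{HAB} and coresets \cite{HCB}. A Gaussian has about $d^2$ parameters and the data consist of about $nd$ numbers. There is ample room in between, and one might expect the error to fall steadily as this room is used. We show that, to leading order, it does not fall at all.

\subsection{Summary of contributions}

We call any fixed set of at most $2^b$ probability measures on $\R^d$ a $b$-bit family. Its error is the divergence between the posterior and its best member, chosen after seeing the data and at unlimited computational cost. We work with the design and priors of \cite{CZ}, and take the prior deterministic and the signal strength of order one.

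Let $n=d^\beta$ with $1<\beta<2$ and $d^2\ln d\lesssim b\lesssim nd\ln d$. Our main result, Theorem~\ref{thm:main}, states that with high probability the smallest possible error of a $b$-bit family is, up to constant factors,
\begin{equation}\label{eq:rate}
\frac{d^3}{n^2}\cdot4^{-b/(nd)}.
\end{equation}
The error may be the Kullback--Leibler (KL) divergence minimized in VI, the R\'enyi divergence of order $1/2$, or the squared Wasserstein distance under the scaling used in \cite{CZ}. Thus each further factor of four in accuracy costs one more bit for every entry of the design matrix. The theorem is nonasymptotic and extends, with explicit correction factors, to $Cd\leq n\leq d^2/C$. We also prove the following.
\begin{itemize}
\item Under \eqref{eq:mcmc} and $n\ll d^{3/2}$, the number of bits needed for any fixed total variation error in $(0,1)$ is
\begin{equation}\label{eq:bits}
(1+o(1))\,nd\log_2(d^{3/2}/n),
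\end{equation}
see Corollary~\ref{cor:tv}. Merely writing down an accurate approximation then costs as much, up to logarithms, as running the Gibbs sampler to convergence.
\item For Gaussian or flat priors and $n=d^\beta$, Gaussian VI is optimal in KL divergence, up to a factor $1+o(1)$, among all families with $o(nd)$ bits (Theorem~\ref{thm:gauss}).
\item A Metropolis--Hastings correction does not repair such an approximation. With proposals drawn independently from a member of any $nd$-bit family, the acceptance rate is at most $\exp(-cd^3/n^2)$ (Corollary~\ref{cor:imh}).
\end{itemize}

These statements concern the joint law of all $d$ coordinates. They do not exclude short descriptions of low-dimensional marginals, for which see \cite{SS}, and they do not bound the memory needed to produce a single draw. We treat only the logistic model with Gaussian covariates. Some nonlinearity is essential, since in linear regression $O(d^2)$ numbers determine the posterior.

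The lower bound has two ingredients. The first is an interpolation inequality, which shows that two posteriors can be close only if the third derivatives of their log-likelihoods are close. The second is a small-ball estimate, which shows that the third derivative has $(1-o(1))nd$ degrees of freedom when $n\ll d^2$. The optimality of Gaussian VI comes from a separate argument, in which the log-likelihood is averaged over all data sets on which a given competitor does well.

\subsection{Further connections to literature}

Lower bounds in growing dimension are known for particular methods, such as LA \cite{Kat}. Campbell \cite{Cam} proves KL lower bounds for Bayesian coresets, and Johndrow, Pillai and Smith \cite{JPS} prove limitations of subsampling MCMC with control variates. The space lower bound of \cite{MSSW} applies to arbitrary summaries, but concerns relative approximation of the logistic loss on adversarial data. In fixed dimension, $O(\ln n)$ bits are approximately sufficient for regular models \cite{HT}. We know of no earlier bound of order $nd$ that holds against all approximations for typical data from a well-specified model.

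At $b\asymp d^2\ln d$, the upper bound in \eqref{eq:rate} says that a suitable Gaussian is accurate once $n\gg d^{3/2}$. This is the elementary end of the theorem. It uses the Frobenius norm of the third derivative, whose role was identified in \cite{Deh,Kat,KR}, and an iterated Poincar\'e inequality in the spirit of \cite{Cha}. It is consistent with the necessity of \eqref{eq:bvm} for LA, which is centered at the mode.

Several other ideas are borrowed. A slice of an empirical moment tensor is linear in one column of the data, and this was used for privacy attacks in \cite{KRSU} and for sketching lower bounds in \cite{LMTU}. We apply it to the columns in succession and estimate determinants rather than singular values, which gives the constant in \eqref{eq:bits}. Lemma~\ref{lem:interp} is an inequality of Landau--Kolmogorov type derived from the integrated Bochner formula \cite{BGL}. Making the potential strongly convex outside a ball is taken from \cite{CZ}, and local curvature bounds like Lemma~\ref{lem:curv} appear in \cite{SCC,CZ}.

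\subsection{Organization of the paper}

Section~\ref{sec:over} states the results. Section~\ref{sec:div} compares two general strongly log-concave measures through the derivatives of their log-ratio. Section~\ref{sec:prop} collects the properties of logistic regression that we need. The lower bounds are developed in Section~\ref{sec:low} and the upper bounds in Section~\ref{sec:up}. Appendix~\ref{app:proofs} deduces the results of Section~\ref{sec:over}, and Appendix~\ref{app:aux} states the standard facts \ref{f:lsi}--\ref{f:w2} used throughout.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $D^kf$ for the tensor of $k$th derivatives of $f$. Closed balls are $B_r(x)$, with $B_r=B_r(0)$. Absolutely continuous measures are identified with their densities. We put $\mu(g)=\int g\,d\mu$ and, for tensor-valued $g$, $\Var_\mu(g)=\mu(\|g-\mu(g)\|^2)$. Total variation, KL divergence and the $2$-Wasserstein distance are $\TV$, $\KL(\cdot|\cdot)$ and $W_2$. If $\pi$ is a density and $q$ is the density of the absolutely continuous part of $Q$, then
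\[
\Ren(Q,\pi)=-2\ln\textstyle\int\sqrt{q\pi}.
\]
Jensen's inequality and $\sqrt{q\pi}\geq\min(q,\pi)$ give
\begin{equation}\label{eq:compare}
\Ren(Q,\pi)\leq\min\big\{\KL(Q|\pi),\ \KL(\pi|Q),\ -2\ln(1-\TV(Q,\pi))\big\}.
\end{equation}

\section{Overview for logistic regression}\label{sec:over}

Let $A(z)=\ln(1+e^z)$ and $\theta^*\in\R^d$. The data $Z=(X,Y)$ consist of $n$ i.i.d.\ pairs $(X_i,Y_i)\in\R^d\times\{0,1\}$ with $\P(Y_i=1|X_i)=A'(X_i^\top\theta^*)$, and $X$ is the $n\times d$ matrix with rows $X_i$. For a possibly improper prior density $e^{-V}$, the posterior is $\pi_Z\propto e^{-V-G_Z}$, where
\[
G_Z(\theta)=F_X(\theta)-\theta^\top X^\top Y,\qquad F_X(\theta)=\sum_{i=1}^nA(X_i^\top\theta).
\]
It is proper on every event on which we make an assertion about it. Fix $C_*\geq1$.

\begin{assumption}[Design and signal]\label{A1}
We have $X_i\sim N(0,\Sigma)$ for a positive definite $\Sigma$, and $C_*^{-1}\leq|\Sigma^{1/2}\theta^*|\leq C_*$.
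\end{assumption}

\begin{assumption}[Prior]\label{A2}
The function $V\in C^2(\R^d)$ is deterministic, attains its minimum at $0$, and satisfies $|\Sigma^{-1/2}D^2V\Sigma^{-1/2}|\leq C_*d$ everywhere.
\end{assumption}

For $\Sigma=I_d$, Assumption~\ref{A2} is the scaling condition of \cite{CZ}. It allows the flat prior, as well as independent Gaussian or Student-$t$ priors with scale at least of order $d^{-1/2}$. The signal is bounded below because $A'''(0)=0$. We compute $W_2$ in the norm $|\Sigma^{1/2}\cdot|$, so that all statements are invariant under linear changes of variables. \emph{We may and do assume $\Sigma=I_d$.} Throughout, $c$ and $C$ are positive constants that depend only on $C_*$ and may change between occurrences.

\subsection{Approximations of a given size}

A \emph{$b$-bit family} is a deterministic set $\cQ$ of at most $2^b$ probability measures on $\R^d$. It may depend on $n,d,\Sigma,V$ and even on $\theta^*$. Let $\cD(Q,\pi)$ be any one of
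\begin{equation}\label{eq:three}
\KL(Q|\pi),\qquad\Ren(Q,\pi),\qquad nW_2^2(Q,\pi),
\end{equation}
and define the error of the family by $\cD(\cQ)=\min_{Q\in\cQ}\cD(Q,\pi_Z)$.

A variational family with $p$ parameters stored in $w$-bit words is a $pw$-bit family. More generally, suppose a procedure reduces the data to $b$ bits and then draws from a distribution determined by those bits. Its possible output distributions form a $b$-bit family. This covers coresets, sketches and Markov chains run on compressed data. Randomness that is independent of the data, such as a sketching matrix, can be conditioned on and need not be counted.

\subsection{Main results}

We write $\rho=b/(nd)$ for the number of bits per entry of $X$, and put
\[
\ell=\frac{\ln d}{\ln(d^2/n)},\qquad\ell_\rho=1+\frac{\rho}{\ln(n/d)}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There is a constant $C$ such that, if
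\begin{equation}\label{eq:range}
Cd(1+\rho)\leq n\leq d^2/C,
\end{equation}
then the following hold for each $\cD$ in \eqref{eq:three}.
\begin{enumerate}[label=(\roman*)]
\item Every $b$-bit family $\cQ$ satisfies, with probability at least $1-1/d$,
\begin{equation}\label{eq:lower}
\cD(\cQ)\geq\frac{1}{C\ell_\rho^8}\cdot\frac{d^3}{n^2}\cdot4^{-\rho(1+7\sqrt n/d)}.
\end{equation}
\item If $b\geq Cd^2\ln(n/d)$, then some $b$-bit family $\cQ$ satisfies, with probability at least $1-1/d$,
\begin{equation}\label{eq:upper}
\cD(\cQ)\leq C\ell\cdot\frac{d^3}{n^2}\cdot4^{-\rho}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Fix $a>0$ and let $n\leq d^{2-a}$. The two bounds agree up to constant factors if $\rho=O(1)$, and also if $n\geq d^{1+a}$ and $\rho=O(\ln d)$. This gives \eqref{eq:rate}. By \eqref{eq:compare}, the lower bound holds for $\KL(\pi|Q)$ as well.
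\item The family in (ii) does not depend on $\theta^*$. For bounded $\rho$ it consists of Gaussians. For larger $\rho$, one rounds each entry of $X$ to a grid of width about $2^{-\rho}$ and adds a quadratic correction to the resulting potential.
\item If $n$ is a fixed large multiple of $d$, the total variance of $\pi_Z$ is $O(1)$ by Lemma~\ref{lem:sur}, while \eqref{eq:lower} gives $W_2\gtrsim1$ for $b\leq nd$. The error is then a fixed fraction of the spread of the posterior.
\end{enumerate}
\end{remark}

For $\epsilon\in(0,1)$, let $b_\epsilon$ be the least integer $b$ for which some $b$-bit family contains, with probability at least $1/2$, a measure $Q$ with $\TV(Q,\pi_Z)\leq\epsilon$.

\begin{corollary}\label{cor:tv}
Let Assumptions~\ref{A1} and~\ref{A2} hold, fix $\epsilon\in(0,1)$ and let $d\to\infty$ with $Cd\ln d\leq n\leq d^2/C$. If $n/d^{3/2}\to0$, then
\[
b_\epsilon=(1+o(1))\,nd\log_2(d^{3/2}/n).
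\]
If $n/d^{3/2}\to\infty$, then $b_\epsilon=O(d^2\ln d)$.
\end{corollary}

Theorem~\ref{thm:main} leaves open that a family smaller than the data gains a constant factor over Gaussians. Our second main result excludes this.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{A1} and~\ref{A2} hold with a Gaussian or flat prior. There is a constant $C$ such that, if $Cd\leq n\leq d^2/C$ and $b\leq nd$, then every $b$-bit family $\cQ$ satisfies, with probability at least $1-2/d$,
\[
\inf_{\gamma\ \mathrm{Gaussian}}\KL(\gamma|\pi_Z)\leq\bigg(1+C\ell\,\frac{b+d^2\ln d}{nd}+\frac{Cn}{d^2}\bigg)\min_{Q\in\cQ}\KL(Q|\pi_Z).
\]
\end{theorem}

The factor in brackets is $1+o(1)$ when $d\ln d\ll n\leq d^{2-a}$ and $b=o(nd)$. Finally, we consider the use of an approximation as a proposal.

\begin{corollary}\label{cor:imh}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $Cd\leq n\leq d^2/C$ and let $\cQ$ be an $nd$-bit family of densities. With probability at least $1-1/d$, for every $Q\in\cQ$, the independence Metropolis--Hastings sampler with target $\pi_Z$ and proposal $Q$ has stationary acceptance rate at most $\exp(-cd^3/n^2)$.
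\end{corollary}

\section{Divergences under curvature bounds}\label{sec:div}

This section does not involve the regression model. We consider two potentials $U_0,U_1$ that satisfy the following condition with the same $0<m\leq L$.

\begin{condition}[Curvature and smoothness]\label{cond:U}
$U\in C^2(\R^d)$ and $mI_d\preceq D^2U\preceq LI_d$ everywhere.
\end{condition}

Let $\kappa=L/m$ and $f=U_0-U_1$. For $t\in[0,1]$, let $U_t=(1-t)U_0+tU_1$ and $\mu_t\propto e^{-U_t}$. Put $W=W_2(\mu_0,\mu_1)$ and
\[
J=\mu_1(f)-\mu_0(f)=\KL(\mu_0|\mu_1)+\KL(\mu_1|\mu_0).
\]
Since $|D^2f|\leq L$, Taylor's formula along an optimal coupling gives
\begin{equation}\label{eq:taylor}
J\leq\mu_0(|\nabla f|^2)^{1/2}\,W+LW^2/2.
\end{equation}
We start with an upper bound on the divergences.

\begin{lemma}\label{lem:upper}
We have
\[
J+mW^2\leq3\kappa\bigg(\frac{|\mu_0(\nabla f)|^2}{m}+\frac{\|\mu_0(D^2f)\|^2+\Var_{\mu_0}(D^2f)}{m^2}\bigg).
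\]
\end{lemma}
\begin{proof}
Let $I=\mu_0(|\nabla f|^2)$. Fact~\ref{f:lsi} for $\mu_1$ gives $W\leq\sqrt I/m$, so $J+mW^2\leq3\kappa I/m$ by \eqref{eq:taylor}. The Poincar\'e inequality for $\mu_0$, applied to each entry of $\nabla f$, gives $I\leq|\mu_0(\nabla f)|^2+\mu_0(\|D^2f\|^2)/m$.
\end{proof}

For a lower bound we need to reverse the Poincar\'e inequality. This is possible when some high derivative of $f$ is small. For the rest of the section, suppose that $f$ is smooth and that its derivative of each positive order is bounded. Define
\[
N_0(t)=\Var_{\mu_t}(f),\qquad N_j(t)=L^{-j}\mu_t(\|D^jf\|^2)\quad(j\geq1).
\]

\begin{lemma}\label{lem:interp}
For every $t\in[0,1]$ and $j\geq0$, we have $N_{j+1}^2\leq N_j(N_{j+1}+N_{j+2})$.
\end{lemma}
\begin{proof}
Let $\mathcal Lg=\Delta g-\nabla U_t\cdot\nabla g$. Let $g$ be an entry of $D^jf$ if $j\geq1$, and $g=f-\mu_t(f)$ if $j=0$. Integration by parts and the identity $\nabla\mathcal Lg=\mathcal L\nabla g-D^2U_t\nabla g$ give
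\[
\mu_t(|\nabla g|^2)=-\mu_t(g\mathcal Lg),\qquad
\mu_t((\mathcal Lg)^2)=\mu_t\big(\|D^2g\|^2+\nabla g^\top D^2U_t\nabla g\big).
\]
There are no boundary terms, since the integrands grow polynomially and $\mu_t$ has Gaussian tails. Summing over the entries $g$ and applying the Cauchy--Schwarz inequality yields
\[
(L^{j+1}N_{j+1})^2\leq L^jN_j\,\big(L^{j+2}N_{j+2}+L\cdot L^{j+1}N_{j+1}\big).\qedhere
\]
\end{proof}

Only two derivatives of $U_t$ were used, which is why a $C^2$ prior will suffice.

\begin{prop}\label{prop:sep}
Let $\nu>0$, let $k\geq4$ be an integer and let $K\geq k$. Suppose that $N_3(t)\geq\nu$ and $N_k(t)\leq K^{k-3}\nu$ for all $t\in[0,1]$. Then
\[
\Ren(\mu_0,\mu_1)\geq\frac{\nu}{32K^3},\qquad LW^2\geq\frac{\nu}{256\kappa K^4}.
\]
\end{prop}
\begin{proof}
Fix $t$. There is $j\in\{3,\dots,k-1\}$ with $N_{j+1}\leq KN_j$, since otherwise $N_k>K^{k-3}N_3$. By Lemma~\ref{lem:interp}, the inequality $N_{i+2}\leq rN_{i+1}$ implies $N_{i+1}\leq(r+1)N_i$. Descending from $j$, we obtain
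\begin{equation}\label{eq:reverse}
N_{i+1}(t)\leq2KN_i(t)\qquad(i=0,1,2).
\end{equation}
Let $\psi(t)=\ln\int e^{-U_t}$. Then $\psi'(t)=\mu_t(f)$ and $\psi''(t)=N_0(t)\geq\nu/(8K^3)$. The first assertion follows from
\[
\Ren(\mu_0,\mu_1)=\psi(0)+\psi(1)-2\psi(1/2)\geq\tfrac14\min\psi''.
\]

For the second, choose $t$ with $\psi''(t)=\psi'(1)-\psi'(0)=J$. Then $J\geq\nu/(8K^3)$, and \eqref{eq:reverse} gives $\mu_t(|\nabla f|^2)\leq2KLJ$. By convexity of $\psi$,
\[
\KL(\mu_t|\mu_0)=t\psi'(t)-\psi(t)+\psi(0)\leq J,
\]
so $W_2^2(\mu_t,\mu_0)\leq2J/m$ by \ref{f:lsi}. As $\nabla f$ is $L$-Lipschitz,
\[
\mu_0(|\nabla f|^2)^{1/2}\leq\sqrt{2KLJ}+L\sqrt{2J/m}\leq\sqrt{8\kappa KLJ}.
\]
One of the two terms on the right of \eqref{eq:taylor} is at least $J/2$. In either case $LW^2\geq J/(32\kappa K)$.
\end{proof}

\section{Properties of logistic regression}\label{sec:prop}

In Sections~\ref{sec:prop}--\ref{sec:up}, Assumptions~\ref{A1} and~\ref{A2} hold with $\Sigma=I_d$, and
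\begin{equation}\label{eq:stand}
C_0d\leq n\leq d^2/C_0
\end{equation}
for a constant $C_0$ that is chosen large after all the other constants. In particular $d\geq C_0^2$ is large and $\ell\geq1$. We put
\[
\sigma^2=d^3/n^2,\qquad\Theta=B_{|\theta^*|/2}(\theta^*),\qquad r_0=2C_*,
\]
so that $\Theta\subset B_{r_0}$. We will use
\begin{equation}\label{eq:A}
0<A''\leq\tfrac14,\qquad|A^{(k)}|\leq(k-1)!\quad(k\geq1),\qquad|A'''(z)|\geq ce^{-|z|}\min(|z|,1).
\end{equation}
The second bound is Cauchy's estimate, since $|A'|\leq1$ on the strip $|\mathrm{Im}\,z|\leq1$. The third follows from $A'''(z)=-A''(z)\tanh(z/2)$.

\subsection{Design}

The first lemma is stated so as to cover rounded covariates as well.

\begin{lemma}\label{lem:quad}
Let $y_i,z_i\in\R^d$ be obtained by applying two fixed measurable functions to each entry of $X_i$. Suppose that their entries are centered and that $|y_{ij}|,|z_{ij}|\leq|X_{ij}|+1$. Let $\zeta_i=y_i\otimes z_i-\E[y_{11}z_{11}]I_d$. With probability at least $1-2d^{-2}$,
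\begin{equation}\label{eq:quad}
\sum_{i=1}^n\langle\zeta_i,M\rangle^2\leq C\ell d^2\|M\|^2\qquad\forall M\in\R^{d\times d}.
\end{equation}
On this event, for every $a\in\R^n$, every $s>0$ and every $n\times d$ matrix $E$ with $|E|\leq s\sqrt n$ and rows $|E_i|\leq s\sqrt d$,
\begin{equation}\label{eq:cubic}
\Big\|\sum_{i=1}^na_i\,E_i\otimes y_i\otimes z_i\Big\|^2\leq C\ell s^2d^3|a|^2.
\end{equation}
\end{lemma}
\begin{proof}
Group the terms of $\langle\zeta_1,M\rangle$ by their unordered pair of indices. The groups are centered and uncorrelated, so $\E\langle\zeta_1,M\rangle^2\leq C\|M\|^2$. Regard $\zeta_i$ as a vector in $\R^{d^2}$. For some constant $C'$, the matrices $\zeta_i\zeta_i^\top\mathbf 1_{\{|X_i|\leq2\sqrt d\}}$ have norm at most $C'd^2$, and the sum of their means has norm at most $C'n$. By \ref{f:chern}, their sum has norm above $4\ell C'd^2$ with probability at most $d^2(n/d^2)^{4\ell}=d^{-2}$. By \ref{f:gauss}, some indicator vanishes with probability at most $ne^{-d/2}\leq d^{-2}$. This proves \eqref{eq:quad}.

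By duality, $\|\sum_iu_i\zeta_i\|^2\leq C\ell d^2|u|^2$ for all $u\in\R^n$. Apply this with $u_i=a_iE_{ij}$ and sum over $j$. The left side of \eqref{eq:cubic} is then at most
\[
C\ell d^2\sum_ia_i^2|E_i|^2+Cd|E^\top a|^2\leq Cs^2(\ell d^3+nd)|a|^2,
\]
and $n\leq d^2$.
\end{proof}

We identify events with sets of data $Z$, and write $X_I$ for the submatrix of $X$ with rows in $I$.

\begin{lemma}\label{lem:E}
There is an event $\cE$ with $\P(\cE)\geq1-3d^{-2}$ on which:
\begin{enumerate}[label=(\alph*)]
\item $\max_i|X_i|\leq2\sqrt d$, and the singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$;
\item $|X_I|\leq2\sqrt d+3\sqrt{|I|\ln(en/|I|)}$ for every nonempty $I\subset\{1,\dots,n\}$;
\item $\sum_i|X_i^\top v|^3\leq C(n+d^{3/2})$ for every unit vector $v$;
\item $|\nabla G_Z(\theta^*)|\leq6\sqrt{nd}$;
\item \eqref{eq:quad} and \eqref{eq:cubic} hold with $y_i=z_i=X_i$.
\end{enumerate}
\end{lemma}
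\begin{proof}
Parts (a) and (c) follow from \ref{f:gauss} with $t=\sqrt d$. For (b), use \ref{f:gauss} with $t=\sqrt d+\sqrt{2j\ln(en/j)}$ for each of the at most $(en/j)^j$ sets of size $j$. For (d), condition on an $X$ satisfying (a). Hoeffding's inequality gives $\P(v^\top\nabla G_Z(\theta^*)>3\sqrt{nd}\,|X)\leq e^{-9d/2}$ for each unit $v$, and we take a union over a $1/2$-net of the sphere of size at most $5^d$. These four parts fail with total probability at most $Cne^{-d/2}\leq d^{-2}$. Part (e) is Lemma~\ref{lem:quad}.
\end{proof}

\subsection{Curvature and concentration}

We will average log-likelihoods over different data sets. The following condition is preserved by such averages.

\begin{condition}[Regular log-likelihood]\label{cond:G}
$G\in C^2(\R^d)$ satisfies $0\preceq D^2G\preceq nI_d$ on $\R^d$, $D^2G\succeq2\alpha nI_d$ on $B_{4r_0}$, and $|\nabla G(\theta^*)|\leq6\sqrt{nd}$.
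\end{condition}

\begin{lemma}\label{lem:curv}
There is a constant $\alpha\in(0,1/2]$ such that $G_Z$ satisfies Condition~\ref{cond:G} for every $Z\in\cE$.
\end{lemma}
\begin{proof}
Only the lower bound on $B_{4r_0}$ needs an argument. For $\theta\in B_{4r_0}$, the set $I=\{i:|X_i^\top\theta|>t\}$ has at most $64r_0^2n/t^2$ elements by Lemma~\ref{lem:E}(a). By Lemma~\ref{lem:E}(b) and \eqref{eq:stand}, a large enough constant $t$ ensures $|X_I|^2\leq n/8$. Since $A''(z)$ decreases in $|z|$,
\[
D^2G_Z(\theta)\succeq A''(t)(X^\top X-X_I^\top X_I)\succeq A''(t)(n/8)I_d.\qedhere
\]
\end{proof}

We fix this $\alpha$. Let $p\in C^2([0,\infty))$ vanish on $[0,r_0]$, with $0\leq p''\leq2$ and $p''=2$ on $[2r_0,\infty)$, and put $P(\theta)=np(|\theta|)$. The eigenvalues of $D^2P(\theta)$ are $np''(|\theta|)$ and $np'(|\theta|)/|\theta|$. They lie in $[0,2n]$ and are at least $n$ outside $B_{4r_0}$. Hence, under Condition~\ref{cond:G},
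\begin{equation}\label{eq:barU}
\bar U=V+G+P\qquad\text{satisfies}\qquad\alpha nI_d\preceq D^2\bar U\preceq4nI_d.
\end{equation}
The next lemma shows that adding $P$ has a negligible effect.

\begin{lemma}\label{lem:sur}
Let $G$ satisfy Condition~\ref{cond:G}, and let $\pi\propto e^{-V-G}$ and $\bar\pi\propto e^{-\bar U}$. Then $\pi$ is proper and has an exponential moment, $\pi(|\theta|^2)+\bar\pi(|\theta|^2)\leq C$, and
\[
\max\Big\{\bar\pi(\Theta^c),\ \sup\ln(\bar\pi/\pi),\ \|\sqrt\pi-\sqrt{\bar\pi}\|_{L^2},\ \sqrt nW_2(\pi,\bar\pi)\Big\}\leq e^{-cn}.
\]
In particular, $\KL(Q|\pi)\leq\KL(Q|\bar\pi)+e^{-cn}$ for every $Q$.
\end{lemma}
\begin{proof}
Condition~\ref{cond:G} and \eqref{eq:stand} give $G(\theta^*+y)-G(\theta^*)\geq c'n|y|$ for $|y|=|\theta^*|/2$, with a constant $c'>0$. By convexity this persists for larger $|y|$. Also $V\geq V(0)\geq V(\theta^*)-Cd$. Normalize the additive constant so that $\bar U(\theta^*)=(V+G)(\theta^*)=0$. Then
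\[
\int_{\Theta^c}(1+|\theta|^2)e^{-V-G}\leq e^{Cd-cn}\int_{\R^d}e^{-c'n|y|/2}dy\leq e^{Cd-cn}(C\sqrt d/n)^d.
\]
On the other hand, \eqref{eq:barU} gives $\int e^{-V-G}\geq\int e^{-\bar U}\geq(c/n)^{d/2}$. Thus the integral of $1+|\theta|^2$ over $\Theta^c$ is at most $e^{-cn}$ under both $\pi$ and $\bar\pi$. The linear growth of $G$ gives the exponential moment.

Since $P\geq0$ vanishes on $\Theta$, we have $\bar\pi\leq\pi/\pi(\Theta)$, and hence $\TV(\pi,\bar\pi)\leq\pi(\Theta^c)$. The remaining bounds follow, after decreasing $c$, from $\|\sqrt\pi-\sqrt{\bar\pi}\|_{L^2}^2\leq2\TV(\pi,\bar\pi)$ and \ref{f:w2}.
\end{proof}

For $G=G_Z$ we write $\bar U_Z$ and $\bar\pi_Z$.

\subsection{Higher derivatives}\label{sec:third}

We have $D^kF_X(\theta)=\sum_iA^{(k)}(X_i^\top\theta)X_i^{\otimes k}$. The following upper bounds are crude but sufficient.

\begin{lemma}\label{lem:crude}
For $Z\in\cE$, $k\geq4$ and $\theta,\theta'\in\R^d$,
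\begin{align*}
(4n)^{-k}\|D^kF_X(\theta)\|^2&\leq36\sigma^2(k^2d/n)^{k-4},\\
\|D^3F_X(\theta)-D^3F_X(\theta')\|&\leq96nd\,|\theta-\theta'|.
\end{align*}
\end{lemma}
\begin{proof}
For any $j\geq1$, the Gram matrix of the $X_i^{\otimes j}$ is the $j$th entrywise power of $XX^\top$. By \ref{f:schur} and Lemma~\ref{lem:E}(a), $\|\sum_ia_iX_i^{\otimes j}\|^2\leq(4d)^{j-1}4n|a|^2$. The first bound follows with $j=k$ and $|a_i|\leq(k-1)!\leq6k^{k-4}$. The second follows with $j=3$ and $|a|\leq6|X(\theta-\theta')|\leq12\sqrt n|\theta-\theta'|$.
\end{proof}

The two remaining results use a triangular structure in the third derivative. Fix a deterministic $\theta$ and choose orthonormal coordinates in which $\theta=|\theta|e_1$. The columns $\xi_1,\dots,\xi_d$ of $X$ are still independent standard Gaussian vectors. For $4\leq j\leq d$, put
\[
a_i=A'''(|\theta|X_{i1}),\qquad\phi_{ij}=(X_{iu}X_{iv})_{2\leq u<v<j}\in\R^{p_j},\qquad p_j=\tbinom{j-2}{2},
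\]
and let $K_j$ be the $p_j\times n$ matrix with columns $a_i\phi_{ij}$. Then $K_j$ is a function of $\xi_1,\dots,\xi_{j-1}$, and
\begin{equation}\label{eq:slice}
\big((D^3F_X(\theta))_{uvj}\big)_{2\leq u<v<j}=K_j\xi_j.
\end{equation}
Let $j_0=\lceil3\sqrt n\rceil$, so that $j_0\leq d/2$ by \eqref{eq:stand}.

\begin{prop}\label{prop:ball}
For each $\theta\in\Theta$ there is an event $\cE_\theta$ with $\P(\cE_\theta)\geq1-e^{-2n}$ such that, for every deterministic tensor $T$ and every $\eta>0$,
\[
\P\big(\cE_\theta\cap\{\|D^3F_X(\theta)-T\|\leq\eta\sqrt{nd^3}\}\big)\leq(C\eta)^{n(d-j_0)}.
\]
\end{prop}
\begin{proof}
Let $j>j_0$, so that $p_j\geq2n$ and $p_j-n\geq j^2/8$. We have
\[
\Delta_j:=\det(K_j^\top K_j)=\prod_{i=1}^na_i^2\delta_{ij},
\]
where $\delta_{ij}$ is the squared distance from $\phi_{ij}$ to the span of $\phi_{1j},\dots,\phi_{i-1,j}$. Given the first $i-1$ rows of $X$, $\delta_{ij}$ is a nonnegative polynomial of degree four in $X_i$. Its conditional mean is at least $p_j-n$, because $\E[\phi_{ij}\phi_{ij}^\top]=I_{p_j}$. By \ref{f:cw}, the conditional mean of $(\delta_{ij}/j^2)^{-1/8}$ is at most $C$.

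The $a_i$ are independent of each other and of the $\phi_{ij}$. They satisfy $\E|a_i|^{-1/4}\leq C$ by \eqref{eq:A}, since $|\theta|$ is bounded above and below on $\Theta$. Therefore $\E[(\Delta_j/j^{2n})^{-1/8}]\leq C^n$. By Markov's inequality, there is a constant $c'>0$ such that $\Delta_j\geq(c'j)^{2n}$ with probability at least $1-e^{-3n}$. Let $\cE_\theta$ be the event that this holds for all $j_0<j\leq d$.

Let $T_j=(T_{uvj})_{2\leq u<v<j}$ and $\lambda=(\eta d)^{-2}$. Bounding the density of $\xi_j$ by its maximum and integrating gives
\[
\E\big[e^{-\lambda|K_j\xi_j-T_j|^2/2}\,\big|\,\xi_1,\dots,\xi_{j-1}\big]\leq\lambda^{-n/2}\Delta_j^{-1/2}.
\]
Note that $\Delta_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. Using \eqref{eq:slice} and integrating out $\xi_d,\xi_{d-1},\dots,\xi_{j_0+1}$ in turn, we obtain
\[
\E\big[\mathbf 1_{\cE_\theta}e^{-\lambda\|D^3F_X(\theta)-T\|^2/2}\big]\leq\prod_{j=j_0+1}^d\Big(\frac{\eta d}{c'j}\Big)^n\leq e^{nd}(\eta/c')^{n(d-j_0)},
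\]
where we used $d^d/d!\leq e^d$. On the event in the statement, the integrand is at least $e^{-nd/2}$. The result follows because $d\leq2(d-j_0)$.
\end{proof}

The next proposition shows that conditioning on $o(nd)$ bits hardly helps to predict the third derivative.

\begin{prop}\label{prop:mean}
For every event $\cA\subset\cE$ of positive probability and every $\theta\in\R^d$,
\[
\big\|\E[D^3F_X(\theta)\,|\,\cA]\big\|^2\leq C\ell d^2\ln(1/\P(\cA))+Cd(n^2+d^3).
\]
\end{prop}
\begin{proof}
Let $T$ be the conditional mean, in the coordinates above. By Lemma~\ref{lem:E}(c) and H\"older's inequality, $|T(u,v,\cdot)|\leq C(n+d^{3/2})$ for all unit vectors $u,v$. Apply this to $(e_1,e_j)$ and $(e_j,e_j)$ for each $j$. It follows that the entries of $T$ with an index equal to $1$, or with a repeated index, contribute at most $Cd(n^2+d^3)$ to $\|T\|^2$. By symmetry, the other entries contribute $6s$, where $s=\sum_j|T_j|^2$ and $T_j=(T_{uvj})_{2\leq u<v<j}$.

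Put $\mathsf M=\sum_jT_j^\top K_j\xi_j$ and $\mathsf V=\sum_j|K_j^\top T_j|^2$. Integrating out the columns in turn gives $\E[e^{\lambda\mathsf M-\lambda^2\mathsf V/2}]=1$ for every $\lambda$. By \eqref{eq:slice}, $\E[\mathsf M|\cA]=s$. Regard $T_j$ as a strictly upper triangular $d\times d$ matrix. Then
\[
(K_j^\top T_j)_i=a_i\langle X_i\otimes X_i-I_d,T_j\rangle,
\]
so \eqref{eq:quad} gives $\mathsf V\leq\Gamma s$ on $\cE$, with $\Gamma=C\ell d^2$. By Jensen's inequality,
\[
\lambda s-\lambda^2\Gamma s/2\leq\ln\E[e^{\lambda\mathsf M-\lambda^2\mathsf V/2}|\cA]\leq\ln(1/\P(\cA)).
\]
Taking $\lambda=1/\Gamma$ yields $s\leq2\Gamma\ln(1/\P(\cA))$.
\end{proof}

\section{Arbitrary approximations}\label{sec:low}

\subsection{The data sets served by one distribution}

We show that a fixed $Q$ approximates the posterior only on a set of data of very small probability. The exceptional event below does not depend on $Q$, which will allow a union bound over a family.

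\begin{prop}\label{prop:one}
Let $\eta\in[e^{-n/(2d)},1]$ and $k=4+\lceil2\ln(1/\eta)/\ln(n/d)\rceil$. There is an event $\cE'$ with $\P(\cE')\geq1-4d^{-2}$ such that, for every probability measure $Q$ and each $\cD$ in \eqref{eq:three},
\[
\P\big(\cE'\cap\{\cD(Q,\pi_Z)\leq c\eta^2\sigma^2k^{-8}\}\big)\leq(C_1\eta)^{n(d-j_0)},
\]
where $C_1\geq1$ is a constant.
\end{prop}
\begin{proof}
Call $Z,Z'\in\cE$ \emph{close} if $\|D^3F_X(\theta)-D^3F_{X'}(\theta)\|\leq\eta\sqrt{nd^3}$ for some $\theta\in\Theta$.

\emph{Step 1: closeness is rare.} Let $\mathcal N\subset\Theta$ be a net of mesh $\eta\sqrt{d/n}/192$ with $|\mathcal N|\leq(C\eta^{-1}\sqrt{n/d})^d\leq e^n$. Put $\cE'=\cE\cap\bigcap_{\theta\in\mathcal N}\cE_\theta$, which has the stated probability. By Lemma~\ref{lem:crude}, if $Z,Z'$ are close, then their third derivatives differ by at most $2\eta\sqrt{nd^3}$ at a point of $\mathcal N$. Hence, by Proposition~\ref{prop:ball}, for each fixed $Z'\in\cE$,
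\begin{equation}\label{eq:rare}
\P(Z\in\cE',\ Z\text{ is close to }Z')\leq p_*:=e^n(C\eta)^{n(d-j_0)}.
\end{equation}

\emph{Step 2: other pairs have separated posteriors.} Let $Z,Z'\in\cE$ not be close. We apply Proposition~\ref{prop:sep} to $U_0=\bar U_Z$ and $U_1=\bar U_{Z'}$, with $m=\alpha n$ and $L=4n$. The function $f=G_Z-G_{Z'}$ has bounded derivatives by \eqref{eq:A}. Since $(1-t)G_Z+tG_{Z'}$ satisfies Condition~\ref{cond:G}, Lemma~\ref{lem:sur} gives $\mu_t(\Theta)\geq1/2$. Therefore
\[
N_3(t)\geq\frac{\eta^2nd^3}{2(4n)^3}=\frac{\eta^2\sigma^2}{128}=:\nu.
\]
By Lemma~\ref{lem:crude} and $(d/n)^{k-4}\leq\eta^2$,
\[
N_k(t)\leq144\eta^2\sigma^2k^{2(k-4)}\leq K^{k-3}\nu,\qquad K:=2^{15}k^2.
\]
Thus $\Ren(\bar\pi_Z,\bar\pi_{Z'})$ and $nW_2^2(\bar\pi_Z,\bar\pi_{Z'})$ are both at least $4\tau$, where $\tau=c'\eta^2\sigma^2k^{-8}$ for a constant $c'\in(0,1)$.

We have $\tau\leq n(d/n)^3$ and $\ln(1/\tau)\leq C(\ln n+n/d)$. By \eqref{eq:stand}, for any prescribed constant $c''>0$ we may therefore assume
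\begin{equation}\label{eq:tau}
\tau e^{-2\tau}\geq e^{-c''n}.
\end{equation}
Lemma~\ref{lem:sur} now transfers the separation to the true posteriors:
\begin{equation}\label{eq:far}
\begin{aligned}
\textstyle\int\sqrt{\pi_Z\pi_{Z'}}&\leq e^{-2\tau}+2e^{-cn}\leq e^{-\tau/2},\\
\sqrt nW_2(\pi_Z,\pi_{Z'})&\geq2\sqrt\tau-2e^{-cn}\geq\sqrt\tau.
\end{aligned}
\end{equation}

\emph{Step 3: from pairs to $Q$.} Let $\cA=\{Z\in\cE':\cD(Q,\pi_Z)\leq\tau/5\}$ and suppose $\P(\cA)>0$. For $\cD=nW_2^2$, the triangle inequality and \eqref{eq:far} show that any two elements of $\cA$ are close. Then $\P(\cA)\leq p_*$ by \eqref{eq:rare}.

In the other two cases, \eqref{eq:compare} gives $\int\sqrt{q\pi_Z}\geq e^{-\tau/10}$ on $\cA$. Hence $g=\E[\sqrt{\pi_Z}\,|\cA]$ satisfies $\|g\|_{L^2}\geq e^{-\tau/10}$, by the Cauchy--Schwarz inequality. Let $Z,Z'$ be independent, each conditioned on $\cA$. By \eqref{eq:rare}, they are close with probability at most $p_*/\P(\cA)$. Thus, by \eqref{eq:far},
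\[
e^{-\tau/5}\leq\|g\|_{L^2}^2=\E\textstyle\int\sqrt{\pi_Z\pi_{Z'}}\leq e^{-\tau/2}+p_*/\P(\cA).
\]
With \eqref{eq:tau}, this gives $\P(\cA)\leq e^np_*$. The factor $e^{2n}$ is absorbed into $C_1$.
\end{proof}

\subsection{Comparison with Gaussian VI}

The argument above loses constant factors. To avoid this loss we use that $\KL(Q|\pi)-\KL(\gamma|\pi)$ is an affine function of the log-likelihood, because the normalizing constant of $\pi$ cancels. If $Q$ beats a Gaussian $\gamma$ on many data sets, then it also beats $\gamma$ for their averaged log-likelihood. By Proposition~\ref{prop:mean}, that average is nearly quadratic, so there is little to gain.

\begin{prop}\label{prop:gain}
Suppose that $D^2V$ is constant. There is a constant $C_2$ such that every $b$-bit family $\cQ$ satisfies, with probability at least $1-1/d$,
\[
\inf_{\gamma\ \mathrm{Gaussian}}\KL(\gamma|\pi_Z)-\min_{Q\in\cQ}\KL(Q|\pi_Z)\leq\Delta:=C_2\bigg(\frac{\ell d^2(b+d^2\ln d)}{n^3}+\frac dn\bigg).
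\]
\end{prop}
\begin{proof}
We first reduce to finitely many Gaussians. For $Z\in\cE$, the divergence $\KL(\gamma|\bar\pi_Z)$ is continuous and coercive in the parameters of $\gamma=N(x,S)$, so it has a minimizer. The first-order conditions (see \cite[(1.9)]{KR}) are
\[
\gamma(\nabla\bar U_Z)=0,\qquad\gamma(D^2\bar U_Z)=S^{-1}.
\]
By \eqref{eq:barU}, the second gives $\alpha nI_d\preceq S^{-1}\preceq4nI_d$, and the first then gives $|\nabla\bar U_Z(x)|\leq C\sqrt{nd}$. Since also $|\nabla\bar U_Z(\theta^*)|\leq C\sqrt{nd}$, strong convexity yields $|x-\theta^*|\leq C\sqrt{d/n}$. For $\xi\sim N(0,I_d)$ we have
\[
\gamma(\nabla\bar U_Z)=\E\nabla\bar U_Z(x+S^{1/2}\xi),\qquad
\gamma(D^2\bar U_Z)=S^{-1/2}\E[\xi\nabla\bar U_Z(x+S^{1/2}\xi)^\top].
\]
On the parameter set just described, these expressions and $S^{-1}$ are $n^C$-Lipschitz in $(x,S^{1/2})$, uniformly over $Z\in\cE$. Taking a net, we obtain a deterministic set $\mathcal G$ of Gaussians with $\ln|\mathcal G|\leq Cd^2\ln d$, such that for each $Z\in\cE$ some $\gamma=N(x,S)\in\mathcal G$ satisfies
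\begin{equation}\label{eq:stat}
|\gamma(\nabla\bar U_Z)|\leq1,\qquad\|\gamma(D^2\bar U_Z)-S^{-1}\|\leq1.
\end{equation}
Every $\gamma\in\mathcal G$ has $\gamma(B_{r_0}^c)\leq e^{-cn}$, and hence $\Var_\gamma(D^2P)\leq4n^2de^{-cn}\leq1$.

Fix $Q\in\cQ$ and $\gamma\in\mathcal G$. Let $\cA$ be the set of $Z\in\cE$ for which \eqref{eq:stat} holds and
\begin{equation}\label{eq:beats}
\KL(Q|\pi_Z)-\KL(\gamma|\pi_Z)\leq-\Delta.
\end{equation}
Suppose $\P(\cA)>0$. The function $G_\cA=\E[G_Z|\cA]$ satisfies Condition~\ref{cond:G}; define $\pi_\cA$, $\bar U_\cA$ and $\bar\pi_\cA$ from it as in Lemma~\ref{lem:sur}. For $Z\in\cA$, the divergence $\KL(Q|\pi_Z)$ is finite and $\pi_Z$ has an exponential moment, so $Q$ has a finite first moment. Moreover $|G_Z(\theta)|\leq Cn(1+|\theta|)$ on $\cE$. Hence, for $Z\in\cA$,
\[
\KL(Q|\pi_\cA)-\KL(\gamma|\pi_\cA)=\KL(Q|\pi_Z)-\KL(\gamma|\pi_Z)+\int(G_\cA-G_Z)\,d(Q-\gamma),
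\]
and the last term has conditional mean zero given $\cA$. Averaging, and using \eqref{eq:beats}, $\KL(Q|\pi_\cA)\geq0$ and Lemma~\ref{lem:sur}, we get
\[
\Delta\leq\KL(\gamma|\pi_\cA)\leq\KL(\gamma|\bar\pi_\cA)+e^{-cn}.
\]

We bound the right side by Lemma~\ref{lem:upper} with $\mu_0=\gamma$ and $\mu_1=\bar\pi_\cA$. By convexity of norms, \eqref{eq:stat} holds for $\bar U_\cA$. As $D^2V$ is constant, the Poincar\'e inequality for $\gamma$ gives
\[
\Var_\gamma(D^2\bar U_\cA)\leq2+\frac Cn\sup_\theta\big\|\E[D^3F_X(\theta)|\cA]\big\|^2.
\]
Proposition~\ref{prop:mean} therefore yields
\[
\Delta\leq\frac Cn+\frac{C}{n^3}\Big(\ell d^2\ln(1/\P(\cA))+dn^2+d^4\Big),
\]
with $C$ independent of $C_2$. For $C_2$ large this forces $\P(\cA)\leq2^{-b}|\mathcal G|^{-1}e^{-d}$. With probability at least $1-3d^{-2}-e^{-d}$, the data thus lie in $\cE$ and in none of the sets $\cA$. For such data, a Gaussian satisfying \eqref{eq:stat} violates \eqref{eq:beats} for every $Q\in\cQ$.
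\end{proof}

\section{Rounded designs}\label{sec:up}

We now construct the approximations that attain \eqref{eq:upper}. Rounding $X$ perturbs all derivatives of the log-likelihood. The posterior means of the first two perturbations can be cancelled by a quadratic, which is cheap to store, and Lemma~\ref{lem:upper} then leaves only the third derivative.

\begin{prop}\label{prop:round}
There is a constant $\eta_0\in(0,1)$ such that the following hold for each $\cD$ in \eqref{eq:three}.
\begin{enumerate}[label=(\roman*)]
\item There is a family $\cQ$ of at most $\exp(Cd^2\ln(n/d))$ Gaussians such that $\cD(\cQ)\leq C\ell\sigma^2$ on $\cE$.
\item For $\eta\in[e^{-n/d},\eta_0]$, there is a family $\cQ$ with at most $(C/\eta)^{nd}$ members such that $\cD(\cQ)\leq C\ell\eta^2\sigma^2$ with probability at least $1-1/d$.
\end{enumerate}
\end{prop}
\begin{proof}
In (i), put $\eta=1$ and $H=0$, and let $\mathcal M$ be the set of symmetric matrices with spectrum in $[\alpha n,4n]$. We work on $\cE$.

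In (ii), let $\hat X$ be obtained by rounding each entry of $X$ to the nearest multiple of $\eta$. Put $H=V+P+F_{\hat X}$, and let $\mathcal M$ be the set of symmetric matrices with $|M|\leq\alpha n/4$. The entries of $E=X-\hat X$ are independent, symmetric and bounded by $\eta/2$. We work on the part of $\cE$ on which $|E|\leq C\eta\sqrt n$ and \eqref{eq:cubic} also holds for $(y_i,z_i)=(\hat X_i,X_i)$ and $(\hat X_i,\hat X_i)$. By \ref{f:gauss} and Lemma~\ref{lem:quad}, this event has probability at least $1-1/d$. For $\eta_0$ small, we have $|\hat X|\leq3\sqrt n$ on it.

In both parts, let $U_0=\bar U_Z$, so that $\mu_0=\bar\pi_Z$, and consider approximations $\mu_1\propto e^{-U_1}$ with
\[
U_1(\theta)=H(\theta)+g^\top\theta+\theta^\top M\theta/2,\qquad g\in\R^d,\ M\in\mathcal M.
\]
We claim that $U_1$ satisfies Condition~\ref{cond:U} with $m=\alpha n/2$ and $L=5n$, and that
\begin{equation}\label{eq:claim}
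M_0:=\mu_0(D^2(U_0-H))\in\mathcal M,\qquad\Var_{\mu_0}(D^2(U_0-H))\leq C\ell\eta^2d^3.
\end{equation}

\emph{The claim in (i).} Condition~\ref{cond:U} is immediate, and $M_0\in\mathcal M$ by \eqref{eq:barU}. By \eqref{eq:cubic}, $\|D^3F_X\|^2\leq C\ell nd^3$ everywhere, so the Poincar\'e inequality gives $\Var_{\mu_0}(D^2F_X)\leq C\ell d^3$. Finally, $\|D^2V\|^2\leq Cd^3$ by Assumption~\ref{A2}, and $\mu_0(\|D^2P\|^2)\leq1$ by Lemma~\ref{lem:sur}.

\emph{The claim in (ii).} Let $\theta\in B_{4r_0}$, and put $w_i=A''(X_i^\top\theta)$ and $\hat w_i=A''(\hat X_i^\top\theta)$. Then $|w-\hat w|\leq C|E\theta|\leq C\eta\sqrt n$, so the set $I=\{i:|w_i-\hat w_i|>\sqrt\eta\}$ has at most $C\eta n$ elements. Changing first the weights and then the rows gives
\[
|D^2F_X(\theta)-D^2F_{\hat X}(\theta)|\leq\sqrt\eta|X|^2+|X_I|^2+|E|(|X|+|\hat X|).
\]
By Lemma~\ref{lem:E}(b) and \eqref{eq:stand}, this is at most $\alpha n/8$ for $\eta_0$ small. Outside $B_{4r_0}$, a set of $\mu_0$-measure at most $e^{-cn}$, the left side is at most $Cn$. Hence $M_0\in\mathcal M$. Moreover $D^2H\succeq(7\alpha n/8)I_d$ on $B_{4r_0}$ by \eqref{eq:barU}, and $D^2H\succeq(n-C_*d)I_d$ elsewhere. Since also $D^2H\preceq(17n/4+C_*d)I_d$, Condition~\ref{cond:U} holds for $U_1$.

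For any $\theta\in\R^d$, put $a_i=A'''(X_i^\top\theta)$ and $\hat a_i=A'''(\hat X_i^\top\theta)$. Then $D^3F_X(\theta)-D^3F_{\hat X}(\theta)$ equals
\[
\sum_i(a_i-\hat a_i)X_i^{\otimes3}+\sum_i\hat a_i\big(E_i\otimes X_i\otimes X_i+\hat X_i\otimes E_i\otimes X_i+\hat X_i\otimes\hat X_i\otimes E_i\big).
\]
We have $|a-\hat a|\leq C\eta\sqrt n|\theta|$ and $|\hat a|\leq2\sqrt n$. Applying \eqref{eq:cubic} to each of the four sums, with $s=2$ in the first and $s=C\eta$ in the others, gives
\[
\|D^3F_X(\theta)-D^3F_{\hat X}(\theta)\|^2\leq C\ell\eta^2nd^3(1+|\theta|^2).
\]
The Poincar\'e inequality and $\mu_0(|\theta|^2)\leq C$ complete the proof of \eqref{eq:claim}.

\emph{Conclusion.} Choose $M$ with $\|M-M_0\|\leq\eta\sigma n$ from a fixed net of $\mathcal M$. The vector $g_0=\mu_0(\nabla(U_0-H))-M\mu_0(\theta)$ has norm at most $Cn$. Indeed, its first term vanishes in (i), and in (ii) we have $|\nabla G_Z|+|\nabla F_{\hat X}|\leq5n$. Choose $g$ with $|g-g_0|\leq\eta\sigma\sqrt n$ from a fixed net of $B_{Cn}$. Lemma~\ref{lem:upper} and \eqref{eq:claim} give
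\[
\KL(\mu_1|\bar\pi_Z)+nW_2^2(\mu_1,\bar\pi_Z)\leq C\ell\eta^2\sigma^2.
\]
Since $e^{-cn}\leq\eta^2\sigma^2$, Lemma~\ref{lem:sur} allows us to replace $\bar\pi_Z$ by $\pi_Z$, and \eqref{eq:compare} covers $\Ren$.

It remains to count. The set $\mathcal M$ lies in a Frobenius ball of radius $4n\sqrt d$. By the volume bound for nets, there are at most $\exp(Cd^2\ln(n/(\eta d)))$ pairs $(M,g)$. This proves (i). In (ii) that number is at most $e^{Cnd}$, because $\ln(1/\eta)\leq n/d$. The matrix $\hat X$ lies in $\eta\mathbb Z^{n\times d}$ and has $\|\hat X\|\leq3\sqrt{nd}$, which leaves at most $(C/\eta)^{nd}$ possibilities, again by volume. We let $\cQ$ consist of all the resulting measures $\mu_1$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:over}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Proposition~\ref{prop:one} with
\[
\eta=(2C_1)^{-1}2^{-b/(n(d-j_0))}.
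\]
Then $\ln(1/\eta)\leq\ln(2C_1)+2\rho$, which is at most $n/(2d)$ by \eqref{eq:range}, and $k\leq C\ell_\rho$. A union bound over $\cQ$ shows that $\cD(\cQ)\geq c\eta^2\sigma^2k^{-8}$, except with probability at most $4d^{-2}+2^{-n(d-j_0)}\leq1/d$. This is \eqref{eq:lower}, because
\[
\frac{b}{n(d-j_0)}\leq\rho(1+2j_0/d)\leq\rho(1+7\sqrt n/d).
\]

For (ii), let $C_3$ be the constant in the cardinality bound of Proposition~\ref{prop:round}(ii), taken at least $1$, and put $\eta=C_32^{-\rho}$. By \eqref{eq:range}, $\eta\geq e^{-n/d}$. If $\eta\leq\eta_0$, that proposition provides a family of at most $2^b$ members satisfying \eqref{eq:upper}. Otherwise $\rho$ is bounded by a constant, and we use Proposition~\ref{prop:round}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Suppose $\sigma=d^{3/2}/n\to\infty$ and fix $\delta\in(0,1)$. Both values $\rho=(1\pm\delta)\log_2\sigma$ are at most $\log_2d$, so \eqref{eq:range} holds. For the smaller one, the right side of \eqref{eq:lower} tends to infinity, because $\ell_\rho\leq1+\log_2\sigma$ and $\sqrt n/d\to0$. By \eqref{eq:compare}, for large $d$ and any family of that size, every member is at total variation distance more than $\epsilon$ from $\pi_Z$ with probability at least $1-1/d$. For the larger one, $b\geq Cd^2\ln(n/d)$ and $\ell\leq2$ eventually. The right side of \eqref{eq:upper} then tends to zero, and Pinsker's inequality applies. Letting $\delta\to0$ proves the first assertion.

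If $\sigma\to0$, then $\ell\sigma^2\to0$. Indeed, $\ell\leq4$ when $n\leq d^{7/4}$, and $\ell\sigma^2\leq d^{-1/2}\ln d$ otherwise. The second assertion follows from Proposition~\ref{prop:round}(i) and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
As $\rho\leq1$, Theorem~\ref{thm:main}(i) gives $\min_{Q\in\cQ}\KL(Q|\pi_Z)\geq c\sigma^2$ with probability at least $1-1/d$. Combine this with Proposition~\ref{prop:gain}, in which
\[
\Delta=C_2\sigma^2\Big(\ell\,\frac{b+d^2\ln d}{nd}+\frac{n}{d^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:imh}]
The stationary acceptance rate is
\[
\iint\min\{\pi_Z(x)q(y),\pi_Z(y)q(x)\}\,dx\,dy\leq\Big(\int\sqrt{q\pi_Z}\Big)^2=e^{-\Ren(Q,\pi_Z)}.
\]
Apply Theorem~\ref{thm:main}(i) with $\rho=1$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

The constants in the following known results are absolute.
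\begin{enumerate}[label=(F\arabic*)]
\item\label{f:lsi} \emph{Poincar\'e, Talagrand and log-Sobolev inequalities} \cite[Chapters 4, 5, 9]{BGL}. If $\mu\propto e^{-U}$ with $D^2U\succeq mI_d$ and $m>0$, then $\Var_\mu(g)\leq\mu(|\nabla g|^2)/m$ for $g\in C^1$. Moreover, every positive $C^1$ density $\nu$ satisfies
\[
\frac m2W_2^2(\nu,\mu)\leq\KL(\nu|\mu)\leq\frac1{2m}\nu\big(|\nabla\ln(\nu/\mu)|^2\big).
\]
\item\label{f:gauss} \emph{Norms of random matrices} \cite[Chapters 4, 7, 8]{Ver}, \cite{DS}. Let $X$ be an $N\times d$ standard Gaussian matrix and $t\geq0$. By the inequalities of Gordon and Chevet and Gaussian concentration, each of
\begin{gather*}
|X|\leq\sqrt N+\sqrt d+t,\qquad\min_{|v|=1}|Xv|\geq\sqrt N-\sqrt d-t,\\
\max_{|v|=1}\Big(\sum_i|X_i^\top v|^3\Big)^{1/3}\leq C(N^{1/3}+\sqrt d)+t
\end{gather*}
fails with probability at most $e^{-t^2/2}$. If instead $N\geq d$ and the entries are independent, centered and bounded by $1$, then $|X|\leq C\sqrt N$ with probability at least $1-2e^{-N}$.
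\item\label{f:chern} \emph{Matrix Chernoff bound} \cite[Corollary 5.2]{Tro}. Let $S_i$ be independent positive semidefinite $N\times N$ matrices with $|S_i|\leq r$ and $|\sum_i\E S_i|\leq s$. For $u\geq es$,
\[
\P\big(\big|\textstyle\sum_iS_i\big|\geq u\big)\leq N(es/u)^{u/r}.
\]
\item\label{f:cw} \emph{Carbery--Wright inequality} \cite[Theorem 8]{CW}. If $h$ is a nonzero polynomial of degree at most four and $\xi$ is a standard Gaussian vector, then $\P(|h(\xi)|\leq t\,\E|h(\xi)|)\leq Ct^{1/4}$ for $t>0$.
\item\label{f:schur} \emph{Schur's inequality} \cite[Theorem 5.3.4]{HJ}. The entrywise product of positive semidefinite matrices $S,S'$ is positive semidefinite, with operator norm at most $(\max_iS_{ii})|S'|$.
\item\label{f:w2} \emph{Wasserstein distance and weighted variation} \cite[Theorem 6.15]{Vil}. Probability measures $\mu,\nu$ on $\R^d$ satisfy $W_2^2(\mu,\nu)\leq2\int|\theta|^2\,d|\mu-\nu|$.
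\end{enumerate}

\end{document}
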